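\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,bm}
\usepackage{hyperref}

\newcommand{\q}{\bm{q}}
\newcommand{\G}{\mathcal{G}}

\begin{document}
\title{A Short Proof of the Low-Budget Equilibrium Formula for Security Games
with Contagion on Connected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Low-Budget Equilibrium Formula}
\institute{}
\maketitle

\begin{abstract}
How a small security budget should be spread over a network depends on the
topology and on what each node is worth to the defender and to the attacker.
For a Stackelberg game with contagion and quadratic costs, Botteghi, Centonze,
Pastorello and Tantari found the optimal investment to be
$(\alpha\bm I-\bm M)^{-1}\bm s+o(\alpha^{-2})$, where $\alpha\to\infty$ weighs
the cost of defense and $\bm s,\bm M$ are built from separating nodes and
separating pairs. We give a short, self-contained proof, in which $\bm s$ and
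$\bm M$ are read off as the linear and quadratic coefficients of one polynomial.
It applies to every connected network, every nonnegative defender profile, every
attacker profile and every positive attack cost, and it improves the error to
$O(\alpha^{-3})$. Connectedness and a sign condition are implicit in the original
proof, and we show that neither can be dropped. We find the exact sign condition,
and we give the correct expansion for arbitrary real profiles and, when the attack
cost is large, for disconnected networks.
\end{abstract}

\section{Introduction}

A cyber attack that succeeds at one node of a network can travel along the links
and reach assets far from its point of entry. Securing a node is therefore useful
in three ways: it protects the node, it shields the nodes that lie behind it, and
it changes where a strategic adversary prefers to strike. A defender with few
resources has to weigh these effects against each other.

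Botteghi, Centonze, Pastorello and Tantari \cite{BCPT} study this trade-off in a
Stackelberg game in which the two players may value the nodes differently. Their
main result \cite[Theorem~2]{BCPT} is that, if the weight $\theta$ of the
attacker's cost is large enough, the equilibrium investment satisfies
\begin{equation}\label{eq:original}
 \q^*=(\alpha\bm I-\bm M)^{-1}\bm s+o(\alpha^{-2})
\end{equation}
as the weight $\alpha$ of the defender's cost tends to infinity. The vector $\bm s$
and the matrix $\bm M$ are explicit, and they depend on the network only through
its separating sets of one or two nodes.

The proof in \cite{BCPT}, the only earlier one we know, differentiates first and
expands afterwards. It splits each infection probability into auxiliary
probabilities and expands these by a lemma that is justified by reference to
\cite{AMO}. It then finds the attacker's response with Lagrange multipliers,
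computes its Jacobian, and evaluates the two terms of the chain rule separately.

In this work we substitute first and differentiate last. Both payoffs are written
with one symmetric matrix $\bm D(\q)$, which lists the probabilities that the
immune nodes separate two given nodes. The attacker's response is an orthogonal
projection, and substituting it turns the defender's loss near $\q=\bm 0$ into a
polynomial. The strategic part of this polynomial is a product of two factors that
vanish at $\bm 0$, so its quadratic term can be read off directly. The auxiliary
probabilities, the multipliers and the Jacobian are not needed, and no result of
\cite{BCPT} or \cite{AMO} is used. The argument works for every $\theta>0$ and
gives the error $O(\alpha^{-3})$.

Two hypotheses are not listed in the statement in \cite{BCPT} but enter its proof.
Lemma~1 there says that without investment the infection reaches every node with
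probability one, which means that the network is connected. Moreover, all partial
derivatives of the loss are set to zero, which presumes that the constraints
$q_i\ge0$ can be ignored. Formula \eqref{eq:original} can fail without either
hypothesis. On connected networks we prove it for all nonnegative defender values,
and in fact in every case in which it is true.

The paper proceeds as follows. Section~\ref{sec:model} describes the game.
Section~\ref{sec:main} defines the protection metrics and states the main theorem,
and Section~\ref{sec:disc} gives its counterpart for disconnected networks and
large $\theta$. Section~\ref{sec:ex} shows that the error term is sharp and that
connectedness is needed. The whole proof of the main theorem is in Appendix~A, and
Appendix~B adapts it to disconnected networks.

\subsection{Background and related literature}

The game, the protection metrics in the form used here, and formula
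\eqref{eq:original} are due to Botteghi et al.\ \cite{BCPT}, who also obtain the
expression \eqref{eq:response} for the attacker's response. They build on
Acemoglu, Malekian and Ozdaglar \cite{AMO}, who treat nodes of equal value and
describe equilibrium and socially optimal investments by centrality measures.
De Witte et al.\ \cite{WFOT} consider an attacker with quadratic cost under a
different spreading mechanism. They write the payoffs with a symmetric matrix of
connection probabilities, which in their model does not depend on the investments.

The tools we use are standard. The expectation of a set function under independent
sampling is Owen's multilinear extension \cite{Owen}. In reliability theory its
coefficients of degree one and two are known to be governed by the minimal cut
sets of size one and two; see Marichal \cite[Theorem~3 and Proposition~5]{Marichal}.
Our Lemma~\ref{lem:D} is an instance of this fact, and we prove it directly. The
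description of a quadratically penalized follower as a projection onto the simplex
is used, for example, by Jacquet et al.\ \cite{JAAG}. Our contribution is the short
derivation obtained by combining these tools, together with the sharper error and
the range of validity that it reveals.

\section{Model}\label{sec:model}

We work in the model of \cite{BCPT}. Throughout, $\|\cdot\|$ is the Euclidean
norm, $\bm 1$ is the all-ones vector and $\circ$ is the entrywise product.
Inequalities between vectors and the positive part $\bm v_+$ are taken entrywise.
We write
\[
 \bm u=\bm 1/n,\qquad \bm\Pi=\bm I-\bm 1\bm 1^T/n
\]
for the uniform distribution and for the orthogonal projection onto the vectors
with zero sum.

\subsection{Contagion on Networks}

Let $\G$ be an undirected network on the nodes $1,\dots,n$. For a set $T$ of
nodes, we write $k\sim l$ in $\G\setminus T$ if $k,l\notin T$ and some path
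avoiding $T$, possibly of length zero, joins $k$ to $l$. We say that $T$
\emph{separates} $k$ and $l$ if $k\sim l$ holds in $\G$ but not in $\G\setminus T$.

Node $i$ is immune with probability $q_i$, independently of the other nodes, and
$S$ denotes the random set of immune nodes. Independently of $S$, the attack starts
at node $l$ with probability $\phi_l$. It then infects the nodes $k$ such that
$k\sim l$ in $\G\setminus S$. The risk of node $k$ is its probability of infection,
\[
 \mathcal R_k(\q,\bm\phi)=\sum_{l=1}^n\phi_l\,
 \mathbb P(k\sim l\text{ in }\G\setminus S).
\]

\subsection{Security Game}

The defender chooses $\q\in[0,1]^n$, and the attacker chooses $\bm\phi$ in the
simplex $\Delta=\{\bm\phi\ge\bm 0:\bm 1^T\bm\phi=1\}$. Given value profiles
$\bm z,\bm\eta\in\mathbb R^n$ and cost weights $\alpha,\theta>0$, the attacker's
utility and the defender's loss are
\[
 \mathcal U_a(\bm\phi;\q)=\bm\eta^T\bm{\mathcal R}(\q,\bm\phi)
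   -\frac\theta2\|\bm\phi\|^2,
 \qquad
 \mathcal L_d(\q;\bm\phi)=\bm z^T\bm{\mathcal R}(\q,\bm\phi)
   +\frac\alpha2\|\q\|^2 .
\]

\subsection{Stackelberg Equilibrium}

The attacker observes $\q$ before moving. Since $\mathcal U_a$ is strictly concave
in $\bm\phi$, it has exactly one maximizer $\bm\phi^*(\q)$ in $\Delta$. There are
no ties to break, and the usual definition takes the following form.

\begin{definition}[Strong Stackelberg equilibrium]
A strong Stackelberg equilibrium (SSE) is a pair $(\q^*,\bm\phi^*(\cdot))$ in which
$\q^*$ minimizes $\mathcal L_d(\q;\bm\phi^*(\q))$ over $[0,1]^n$.
\end{definition}

\section{Results}

In all asymptotic statements $\alpha\to\infty$, while $\G$, $\theta$, $\bm z$ and
$\bm\eta$ are fixed.

\subsection{Protection Metrics and Asymptotic Equilibrium}\label{sec:main}

\begin{definition}[$1$-point and $2$-point protection \cite{BCPT}]\label{def:prot}
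Let $a^i_{kl}=1$ if $\{i\}$ separates $k$ and $l$. Let $b^{(i,j)}_{kl}=1$ if
$\{i,j\}$ separates $k$ and $l$ but neither $\{i\}$ nor $\{j\}$ does. All other
entries are zero. The corresponding symmetric matrices, indexed by $(k,l)$, are
denoted by $\bm a^i$ and $\bm b^{(i,j)}$.
\end{definition}

On a connected network this gives $a^i_{il}=1$ for all $l$ and $a^i_{kk}=0$ for
$k\ne i$, which are the conventions of \cite{BCPT}. The weighted reductions used
there are
\begin{gather*}
 a^i_k(\bm v)=(\bm a^i\bm v)_k,\qquad a^i(\bm v,\bm w)=\bm v^T\bm a^i\bm w,\\
 b_{ij}(\bm v,\bm w)=(1-\delta_{ij})\,
 \bm v^T\big(\bm b^{(i,j)}-\bm a^i\circ\bm a^j\big)\bm w .
\end{gather*}
The vector and the matrix in \eqref{eq:original} are
\begin{equation}\label{eq:sM}
 s_i=a^i(\bm u,\bm z),\qquad
 M_{ij}=b_{ij}(\bm u,\bm z)-\frac1\theta\,(\Gamma_{ij}+\Gamma_{ji}),
\end{equation}
where
\begin{equation}\label{eq:Gamma}
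 \Gamma_{ij}:=\sum_{k=1}^n\Big(a^i_k(\bm\eta)\,a^j_k(\bm z)
   -a^i(\bm u,\bm\eta)\,a^j(\bm u,\bm z)\Big)
 =(\bm a^i\bm\eta)^T\bm\Pi\,(\bm a^j\bm z).
\end{equation}
The last equality is the identity
$\bm v^T\bm\Pi\bm w=\bm v^T\bm w-n(\bm u^T\bm v)(\bm u^T\bm w)$.

\begin{theorem}[Asymptotic SSE]\label{thm:main}
Let $\G$ be connected, $\theta>0$ and $\bm z,\bm\eta\in\mathbb R^n$. For all large
$\alpha$ the game has a unique SSE. If $\bm z\ge\bm 0$, or more generally if
\begin{equation}\label{eq:sign}
 \alpha\bm s+\bm M\bm s\ge\bm 0\quad\text{for all large }\alpha,
\end{equation}
then
\begin{equation}\label{eq:main}
 \q^*=(\alpha\bm I-\bm M)^{-1}\bm s+O(\alpha^{-3}).
\end{equation}
If \eqref{eq:sign} fails, then so does \eqref{eq:original}. In both cases,
\begin{equation}\label{eq:plus}
 \q^*=\Big(\frac{\bm s}{\alpha}+\frac{\bm M\bm s_+}{\alpha^2}\Big)_{\!+}
 +O(\alpha^{-3}).
\end{equation}
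\end{theorem}

The proof is given in Appendix~A. Condition \eqref{eq:sign} only asks that the
proposed investment be nonnegative to the order considered. It fails, for example,
when $\bm z=-\bm 1$. No lower bound on $\theta$ is needed because, in a connected
network with little protection, all points of entry are almost equally attractive.
The attack therefore stays close to uniform for every fixed $\theta>0$.

\subsection{Disconnected Networks}\label{sec:disc}

Disconnected networks arise, for instance, when isolated honeypots are added to a
system, as in \cite{BCPT}. The attacker may then prefer some components before
anything is invested, and this changes the coefficients. Let $C_{kl}=1$ if
$k\sim l$ in $\G$ and $C_{kl}=0$ otherwise, and put
\[
 \bm\phi^0=\bm u+\frac1\theta\,\bm\Pi\bm C\bm\eta,\qquad
 \bm\psi=\frac1\theta\,\bm\Pi\bm C\bm z .
\]

\begin{theorem}[Arbitrary networks]\label{thm:disc}
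Let $\G$ be any network, $\bm z,\bm\eta\in\mathbb R^n$ and
$\theta>n\sum_k|\eta_k|$. For all large $\alpha$ the game has a unique SSE, and
\eqref{eq:plus} holds with $\bm s$ and $\bm M$ replaced by
\begin{align*}
 \tilde s_i&=a^i(\bm\phi^0,\bm z)+a^i(\bm\psi,\bm\eta),\\
 \tilde M_{ij}&=b_{ij}(\bm\phi^0,\bm z)+b_{ij}(\bm\psi,\bm\eta)
   -\frac1\theta\,(\Gamma_{ij}+\Gamma_{ji}).
\end{align*}
If $\tilde{\bm s}$ and $\tilde{\bm M}$ satisfy \eqref{eq:sign}, then
$\q^*=(\alpha\bm I-\tilde{\bm M})^{-1}\tilde{\bm s}+O(\alpha^{-3})$.
\end{theorem}

If each player gives the same total value to all components, then
$\bm\phi^0=\bm u$ and $\bm\psi=\bm 0$, and the coefficients reduce to
\eqref{eq:sM}.

\section{Examples}\label{sec:ex}

In both examples $n=2$ and $\bm z=\bm\eta=(1,0)^T$.

\begin{example}[The error term is sharp]
Join the two nodes by a link. By \eqref{eq:g} below, near $\q=\bm 0$ the defender's
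loss is $1+\frac\alpha2\|\q\|^2-g(\q)$, where
\[
 g(\q)=q_1+\frac12\,q_2(1-q_1)-\frac1{2\theta}\,q_2^2(1-q_1)^2 .
\]
Here $\bm s=(1,\frac12)^T$, so $\q^*$ is interior for large $\alpha$ and
$\alpha\q^*=\nabla g(\q^*)$. The cubic part of $g$ is $q_1q_2^2/\theta$, and its
gradient at $\bm s$ is $(\frac14,1)^T/\theta$. Hence
\[
 \q^*-(\alpha\bm I-\bm M)^{-1}\bm s
 =\frac{1}{\theta\alpha^{3}}\,\big(\tfrac14,1\big)^T+O(\alpha^{-4}).
\]
\end{example}

\begin{example}[Connectedness is needed]
Remove the link and let $\theta>2$. Then $\mathcal R_1=\phi_1(1-q_1)$ and
$\phi_1^*(\q)=\frac12+\frac{1-q_1}{2\theta}$. The defender minimizes
$\frac{1-q_1}2+\frac{(1-q_1)^2}{2\theta}+\frac\alpha2\|\q\|^2$, so for
$\alpha\ge\frac12$
\[
 q_1^*=\frac{1/2+1/\theta}{\alpha+1/\theta},\qquad q_2^*=0,
\]
in agreement with Theorem~\ref{thm:disc}. Thus $\alpha q_1^*$ tends to a limit
strictly between $\frac12$ and $1$. On the other hand, \eqref{eq:sM} gives
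$s_1=\frac12$, or $s_1=1$ if the convention $a^i_{il}=1$ is also imposed across
components. With either reading, \eqref{eq:original} fails for every $\theta>2$.
\end{example}

\section*{Conclusions}

On a connected network, the low-budget equilibrium is determined up to
$O(\alpha^{-3})$ by the terms of degree one and two of the polynomial
\eqref{eq:g}. This explains why only separating nodes and separating pairs appear:
three given nodes are all immune with probability $O(\|\q\|^3)$. It also explains
why the attacker's values first matter at order $\alpha^{-2}$. They enter through
the covariance, across points of entry, between the value that the investment
saves for the defender and the value that it denies to the attacker, and both
vanish when nothing is invested. On a disconnected network the attacker's values
can matter already at order $\alpha^{-1}$.

\section*{Appendix A: Proof of Theorem \ref{thm:main}}

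Define the symmetric matrix $\bm D=\bm D(\q)$ by
\[
 D_{kl}(\q)=\mathbb P(S\text{ separates }k\text{ and }l).
\]
In a polynomial in $\q$, dots stand for terms of degree at least three. We begin
with two elementary lemmas.

\begin{lemma}\label{lem:D}
For every network, $\bm D$ is a polynomial in $\q$, and
\[
 \bm D(\q)=\sum_i q_i\,\bm a^i
 +\sum_{i<j}q_iq_j\big(\bm b^{(i,j)}-\bm a^i\circ\bm a^j\big)+\cdots .
\]
\end{lemma}

\begin{proof}
Fix $k,l$, and let $d(T)$ be $1$ if $T$ separates them and $0$ otherwise. Then
\[
 D_{kl}(\q)=\sum_{T\ne\emptyset}d(T)\prod_{i\in T}q_i\prod_{i\notin T}(1-q_i).
\]
This polynomial is multilinear and has no constant term. The coefficient of $q_i$
is $d(\{i\})=a^i_{kl}$, and that of $q_iq_j$ is $d(\{i,j\})-a^i_{kl}-a^j_{kl}$.
A pair separates $k$ and $l$ exactly when one of its members does or
$b^{(i,j)}_{kl}=1$, and these two cases are exclusive. Hence
$d(\{i,j\})=(a^i_{kl}+a^j_{kl}-a^i_{kl}a^j_{kl})+b^{(i,j)}_{kl}$. \qed
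\end{proof}

\begin{lemma}\label{lem:min}
Let $g$ be continuous on $[0,1]^n$ and equal, near $\bm 0$, to a polynomial
$g(\bm 0)+\bm s^T\q+\frac12\q^T\bm M\q+\cdots$, where $\bm s$ is any vector and
$\bm M$ is any symmetric matrix. For large $\alpha$, the function
$\frac\alpha2\|\q\|^2-g(\q)$ has a unique minimizer $\q^*$ in $[0,1]^n$, and
$\q^*$ satisfies \eqref{eq:plus}.
\end{lemma}

\begin{proof}
Fix a cube $[0,\varepsilon)^n$, with $0<\varepsilon<1$, on which $g$ is the given
polynomial. Minimizers exist by compactness, and comparison with $\q=\bm 0$ gives
$\frac\alpha2\|\q^*\|^2\le\max g-g(\bm 0)$. For large $\alpha$, all minimizers
therefore lie in this cube, and the Hessian $\alpha\bm I-\nabla^2g$ is positive
definite on it. So the minimizer is unique.

Since $q_i^*<1$, minimality gives $\alpha q_i^*\ge\partial_ig(\q^*)$, with equality
if $q_i^*>0$. That is,
\begin{equation}\label{eq:fix}
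 \alpha\q^*=\big(\nabla g(\q^*)\big)_+
 =\big(\bm s+\bm M\q^*+O(\|\q^*\|^2)\big)_+ .
\end{equation}
The right-hand side is bounded, so $\q^*=O(\alpha^{-1})$. As
$\bm v\mapsto\bm v_+$ is $1$-Lipschitz, \eqref{eq:fix} now gives
$\q^*=\bm s_+/\alpha+O(\alpha^{-2})$. Inserting this into the right-hand side of
\eqref{eq:fix} gives \eqref{eq:plus}. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:main}]
\emph{The attacker.} Since $\G$ is connected,
$\bm{\mathcal R}=\bm 1-\bm D\bm\phi$. Up to terms free of $\bm\phi$, the utility is
then $-\frac\theta2\|\bm\phi+\bm D\bm\eta/\theta\|^2$. Thus $\bm\phi^*(\q)$ is the
point of the closed convex set $\Delta$ nearest to $-\bm D\bm\eta/\theta$, and in
particular it is continuous in $\q$. The nearest point of the whole hyperplane
$\{\bm 1^T\bm\phi=1\}$ is $\bm u-\bm\Pi\bm D\bm\eta/\theta$. For $\q$ near $\bm 0$
this point has positive entries, because $\bm D(\bm 0)=\bm 0$, and so it lies in
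$\Delta$. For such $\q$,
\begin{equation}\label{eq:response}
 \bm\phi^*(\q)=\bm u-\frac1\theta\,\bm\Pi\bm D\bm\eta .
\end{equation}

\emph{The defender.} The loss is $\bm z^T\bm 1+\frac\alpha2\|\q\|^2-g(\q)$, where
$g(\q)=\bm\phi^*(\q)^T\bm D\bm z$ is continuous and does not depend on $\alpha$.
By \eqref{eq:response}, near $\bm 0$ we have
\begin{equation}\label{eq:g}
 g(\q)=\bm u^T\bm D\bm z-\frac1\theta\,(\bm D\bm\eta)^T\bm\Pi\,(\bm D\bm z).
\end{equation}
Insert Lemma~\ref{lem:D}. Since $\bm D$ has no constant term, only its linear part
contributes to the last product up to degree two. By \eqref{eq:Gamma} and
\eqref{eq:sM},
\begin{align*}
 g(\q)&=\sum_i a^i(\bm u,\bm z)\,q_i
  +\frac12\sum_{i,j}b_{ij}(\bm u,\bm z)\,q_iq_j
  -\frac1\theta\sum_{i,j}\Gamma_{ij}\,q_iq_j+\cdots\\
 &=\bm s^T\q+\frac12\,\q^T\bm M\q+\cdots .
\end{align*}
As $\bm M$ is symmetric, Lemma~\ref{lem:min} gives existence and uniqueness of the
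SSE for large $\alpha$, together with \eqref{eq:plus}.

\emph{The signs.} The geometric series gives
\[
 (\alpha\bm I-\bm M)^{-1}\bm s=\alpha^{-2}(\alpha\bm s+\bm M\bm s)+O(\alpha^{-3}).
\]
If \eqref{eq:sign} holds, then $\bm s\ge\bm 0$, both positive parts in
\eqref{eq:plus} can be removed, and \eqref{eq:main} follows. If \eqref{eq:sign}
fails, some entry of $\alpha\bm s+\bm M\bm s$, being affine in $\alpha$, eventually
stays below a negative constant. Since $\q^*\ge\bm 0$, this rules out
\eqref{eq:original}. Finally, $\bm z\ge\bm 0$ implies \eqref{eq:sign}: either
$\bm z=\bm 0$ and $\bm s=\bm 0$, or
$s_i\ge\frac1n\sum_l a^i_{il}z_l=\frac1n\sum_l z_l>0$ for every $i$. \qed
\end{proof}

\section*{Appendix B: Proof of Theorem \ref{thm:disc}}

\begin{proof}
Now $\bm{\mathcal R}=(\bm C-\bm D)\bm\phi$, so $\bm\phi^*(\q)$ is the point of
$\Delta$ nearest to $(\bm C-\bm D)\bm\eta/\theta$. The entries of $\bm\Pi\bm C$ lie
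in $[-1,1]$, so the bound on $\theta$ makes all entries of $\bm\phi^0$ positive.
As in Appendix~A, it follows that
$\bm\phi^*(\q)=\bm\phi^0-\bm\Pi\bm D\bm\eta/\theta$ near $\bm 0$. The loss is
$\frac\alpha2\|\q\|^2-g(\q)$, where $g(\q)=\bm\phi^*(\q)^T(\bm D-\bm C)\bm z$ is
continuous. Near $\bm 0$, by Lemma~\ref{lem:D},
\begin{align*}
 g(\q)-g(\bm 0)&=(\bm\phi^0)^T\bm D\bm z+\bm\psi^T\bm D\bm\eta
   -\frac1\theta\,(\bm D\bm\eta)^T\bm\Pi\,(\bm D\bm z)\\
 &=\tilde{\bm s}^T\q+\frac12\,\q^T\tilde{\bm M}\q+\cdots .
\end{align*}
Lemma~\ref{lem:min} gives the first assertion. Under \eqref{eq:sign} the positive
parts can again be removed, and the geometric series gives the second. \qed
\end{proof}

\end{document}
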